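\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[ruled]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}[prop]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\LS}{\mathrm{LS}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ninf}[1]{\|#1\|_\infty}
\newcommand{\tot}[1]{\langle #1\rangle_\sigma}

\title{The Gap-Dependent Sample Complexity of\\ Best Policy Identification in Linear MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fixed-confidence policy identification in discounted linear Markov Decision Processes with a generative model. Let $d$ be the feature dimension, $A$ the number of actions, $H=(1-\gamma)^{-1}$ the effective horizon and $\Delta$ the minimum action gap. For $\varepsilon\in[0,1]$, we show that an $\varepsilon$-optimal policy can be found with probability $1-\delta$ from a number of samples of order
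\[
\frac{dH^3\log(2d/\delta)+d^2H^2}{(\Delta+\varepsilon)^2}+\frac{dH^2\min(d,\log A)}{(\Delta+\varepsilon)(\Delta+\varepsilon/H)},
\]
and we prove a minimax lower bound that matches it up to a universal constant. When $\Delta$ is unknown, a stopping rule attains the same bound up to an iterated logarithm. The best earlier guarantees scale as $d^2H^4/(\Delta+\varepsilon)^2$ and $d^2H^3/\varepsilon^2$. Our result shows that the product $d^2H^3$ is needed only when there are exponentially many actions and, at the same time, the gap is as small as $\varepsilon/H$.
\end{abstract}

\section{Introduction}

A basic question in Reinforcement Learning is how many transitions of an unknown Markov Decision Process (MDP) must be observed before a nearly optimal policy can be named. In the \emph{fixed confidence} formulation, the learner decides when to stop, and its answer has to be $\varepsilon$-optimal with probability $1-\delta$. For tabular MDPs with a generative model, the worst-case cost is proportional to the number of (state, action) pairs and to $H^3/\varepsilon^2$, where $H=(1-\gamma)^{-1}$ \cite{azar,sidford,li}. Linear MDPs replace the size of the state space by the dimension $d$ of a known feature map.

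\medskip
For this model, Taupin, Jedra and Prouti\`ere \cite{taupin} introduced the G-Sampling-and-Stop (GSS) algorithm. Their main theorem bounds its expected sample complexity, up to logarithmic factors, by
\begin{equation}\label{eq:gss}
\frac{dH^4}{(\Delta+\varepsilon)^2}\Big(\log\frac1\delta+d\Big),
\end{equation}
where $\Delta$ is the minimum action gap. Kitamura et al.\ \cite{kitamura} later obtained the gap-free bound $\tilde O(d^2H^3\varepsilon^{-2}\log(1/\delta))$ for $\varepsilon\le1/H$, and Weisz et al.\ \cite{weisz} proved a lower bound of order $d^2H^3/\varepsilon^2$. This suggests that the right gap-dependent rate is $d^2H^3/(\Delta+\varepsilon)^2$. We show that the right rate is smaller. With $A$ actions and $\ell=\min(d,\log A)$, it is
\begin{equation}\label{eq:U}
U(\Delta,\varepsilon,\delta)=
\underbrace{\frac{dH^3\log(2d/\delta)}{(\Delta+\varepsilon)^2}}_{U_1}
+\underbrace{\frac{d^2H^2}{(\Delta+\varepsilon)^2}}_{U_2}
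+\underbrace{\frac{d\,\ell H^2}{(\Delta+\varepsilon)(\Delta+\varepsilon/H)}}_{U_3}.
\end{equation}
We make two contributions.

\begin{enumerate}
\item We prove that $\Omega(U)$ samples are necessary in expectation, even for adaptive algorithms that know $\Delta$ (Theorem \ref{thm:lower}).

\item We design WGSS (Weighted G-Sampling-and-Stop). For every $\varepsilon\in[0,1]$ and $\delta\in(0,1)$, and without knowing $\Delta$, it returns a deterministic stationary policy after $O(U)$ samples in expectation, up to an iterated logarithm (Theorems \ref{thm:correct} and \ref{thm:main}). If a lower bound $\Delta\ge0$ on the gap is given, $O(U)$ samples suffice (Theorem \ref{thm:known}).
\end{enumerate}

Up to constants, our bound improves on \eqref{eq:gss} by a factor of at least $H$ for all these parameters. The gain is larger if $\varepsilon=O(\Delta)$, which includes exact identification, or if $A$ is polynomial in $d$. In either case $U$ has the order of $U_1+U_2$. For fixed $\delta$, this is below $d^2H^3/(\Delta+\varepsilon)^2$ by a further factor $\min(H,d/\log d)$, however large the state space is.

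The reason is the following. Making a least-squares estimate accurate at every pair costs $d$ times more than making it accurate at a given pair, and the analyses in \cite{taupin,kitamura} pay this factor at each step of a trajectory. After one transition, however, no policy can reach the few states where the estimate is unusually bad, except with small probability. The factor $d$ is therefore due only at the first step. A factor $\ell$ is due at each step where the policy takes a suboptimal action, and the gap limits the number of such steps.

\medskip
Section 2 discusses earlier work and Section 3 fixes the model. Section 4 states the lower bound, and Section 5 presents the algorithm and its guarantees. The remaining proofs are in the appendices.

\section{Related Work}

\noindent{\bf Episodic linear MDPs.} Jin et al.\ \cite{jin} give a polynomial-time algorithm for regret minimization. Wagenmaker and Jamieson \cite{pedel} use online experimental design to obtain instance-dependent PAC bounds. These works concern online interaction, and their objective does not require near-optimality from every state.

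\medskip
\noindent{\bf Discounted linear MDPs.} Yang and Wang \cite{yang} and Wang et al.\ \cite{wang} obtain $\tilde O(dH^3/\varepsilon^2)$ when all features are convex combinations of $d$ anchor features. The terms $U_2$ and $U_3$ are thus the price of dropping that assumption. For general features, Lattimore et al.\ \cite{lsw} combine G-optimal design with policy iteration, and Taupin et al.\ \cite{taupin} prove \eqref{eq:gss}. The form of our stopping test, and the last step of its correctness proof, follow \cite{taupin}.

The closest upper bound is that of Kitamura et al.\ \cite{kitamura}, whose algorithm outputs a non-stationary policy. We borrow their variance-weighted G-optimal design. Liu et al.\ \cite{liu} adapt their algorithm to constrained MDPs. The lower bound of Weisz et al.\ \cite{weisz} uses exponentially many actions, and corresponds to $U_3$ with $\Delta=0$ and $\ell$ of order $d$.

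\medskip
\noindent{\bf Tabular MDPs and other tools.} Zurek and Chen \cite{zurek} determine the tabular minimax complexity up to constants under non-adaptive sampling. Gap-dependent bounds appear in Al Marjani and Prouti\`ere \cite{marjani} and in Zanette et al.\ \cite{zanette}. The latter already observe that suboptimal actions need fewer powers of $H$ than optimal ones. We use the total variance argument of Azar et al.\ \cite{azar}. Recentering value iteration at a reference function, and extracting a policy from a maximum of subsolutions, are adapted from Sidford et al.\ \cite{sidford}. That all transition laws of a low-rank MDP are dominated by one measure is known as pushforward concentrability or coverability \cite{xie,amortila}. Here it serves to replace a union bound over states. Lower bounds of order $d^2/\varepsilon^2$ for linear bandits are discussed in \cite{maiti}. Ours must also respect a minimum gap, and its proof uses the classical link between prediction under logarithmic loss and minimax lower bounds \cite{barron}.

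\section{Models and Objectives}

\subsection{Discounted linear MDPs}

The state space $\cS$ and action space $\cA$ are finite, with $A=|\cA|\ge2$. We write $\cX=\cS\times\cA$. A pair $x\in\cX$ yields a reward in $[0,1]$ with mean $r(x)$, and a next state with law $P(x,\cdot)$. The learner knows a map $\phi:\cX\to\R^d$ whose values span $\R^d$. The MDP $\cM$ is \emph{linear} if
\[
r(x)=\phi(x)^\top\theta\quad\text{and}\quad P(x,s')=\phi(x)^\top\mu(s')
\]
for some unknown $\theta$ and $\mu$. Let $\cL=\{\phi(\cdot)^\top\xi:\xi\in\R^d\}$. Then $r\in\cL$, and $Pv\in\cL$ for every $v\in\R^{\cS}$. We write $\Var(v)=Pv^2-(Pv)^2$. In \cite{taupin} it is also assumed that
\begin{equation}\label{eq:norm}
\|\phi(x)\|\le1,\qquad\|\theta\|\le\sqrt d,\qquad\Big\|\sum_s|\mu(s)|\Big\|\le\sqrt d .
\end{equation}
Our upper bounds do not need \eqref{eq:norm}, and our hard instances satisfy it.

A policy is a map $\pi:\cS\to\cA$. For a discount factor $\gamma\in(0,1)$, we denote its value functions by $V^\pi,Q^\pi$, and the optimal ones by $V^\star,Q^\star$. All take values in $[0,H]$. The policy is $\varepsilon$-optimal if $\ninf{V^\star-V^\pi}\le\varepsilon$. We fix an optimal policy $\pi^\star$ and define the gap
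\[
\Delta(\cM)=\min_{s,\ a\ne\pi^\star(s)}\big(V^\star(s)-Q^\star(s,a)\big),
\]
which is zero if $\pi^\star$ is not unique. We always have $\Delta(\cM)\le1$, because $Q^\star(s,a)\ge\gamma V^\star(s)$ at a state that minimizes $V^\star$. Let $\mathbb M_\Delta(\phi)$ be the set of linear MDPs with features $\phi$ and gap at least $\Delta$.

\subsection{Best policy identification}

An algorithm has three components. Its \emph{sampling rule} selects any pair in $\cX$ on the basis of the past, and receives a fresh reward and next state. Its \emph{stopping rule} determines the total number $\tau$ of queries. Its \emph{decision rule} outputs a policy $\hat\pi$. The algorithm is $(\varepsilon,\delta)$-PAC on a class if, on every MDP of the class, it stops almost surely and $\hat\pi$ is $\varepsilon$-optimal with probability at least $1-\delta$. Throughout, $\varepsilon\in[0,1]$ and $\delta\in(0,1)$.

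\section{Sample Complexity Lower Bounds}

\begin{thm}\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let $d\ge11$, $A\ge2$, $\gamma\ge1/2$, $\delta\le1/4$, $\Delta\in[0,1/2]$ and $0<\Delta+\varepsilon\le H/512$. There exist a finite state space and a $d$-dimensional feature map $\phi$ such that every algorithm that is $(\varepsilon,\delta)$-PAC on $\mathbb M_\Delta(\phi)$ satisfies
\[
\E_\cM[\tau]\ge c\,U(\Delta,\varepsilon,\delta)
\]
for some $\cM\in\mathbb M_\Delta(\phi)$ obeying \eqref{eq:norm}.
\end{thm}

Each term of \eqref{eq:U} has its own source. The term $U_1$ is the cost of evaluating order $d$ states that are left only after about $H$ steps. The term $U_2$ is the cost of making one binary decision correctly in each of exponentially many states. The term $U_3$ is the cost of choosing among many actions in states that are visited about $(\Delta+\varepsilon)/(\Delta+\varepsilon/H)$ times. The proof is in Appendix \ref{app:lower}.

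\section{The WGSS Algorithm}

WGSS works in rounds with geometrically increasing budgets. In each round, a procedure \textsc{Solve} proposes a policy. The same procedure then evaluates this policy on fresh data, and a test decides whether to stop.

\subsection{Sampling rule}

We use the Kiefer--Wolfowitz theorem \cite{kw} in the form of \cite[Theorem 21.1]{bandit}. If $\psi:\cX\to\R^d$ spans $\R^d$, there is a distribution $\omega$ on $\cX$ with at most $d(d+1)/2\le d^2$ atoms such that
\[
\max_x\psi(x)^\top\Big(\sum_y\omega_y\psi(y)\psi(y)^\top\Big)^{-1}\psi(x)=d .
\]
We call $\omega$ a G-optimal design for $\psi$.

Data are collected in batches. A \emph{batch with weight $f:\cX\to(0,\infty)$ and size $n>0$} takes a G-optimal design $\omega$ for $\psi=\phi/f$ and queries each pair $y$ exactly $\lceil n\omega_y\rceil$ times. Denote the queried pairs, rewards and next states by $(y_p,R_p,s'_p)_p$. There are at most $n+d^2$ of them, and $G=\sum_p\psi(y_p)\psi(y_p)^\top$ satisfies
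\begin{equation}\label{eq:lev}
\|G^{-1/2}\psi(x)\|^2\le d/n\qquad\text{for all }x\in\cX .
\end{equation}
The same theorem gives the known domination property mentioned in Section 2. We use it only in the analysis.

\begin{prop}\label{prop:dom}
In every linear MDP there is a distribution $\nu$ on $\cS$ such that $P(x,\cdot)\le d\,\nu$ for all $x\in\cX$.
\end{prop}

\subsection{Least-squares estimators}

Given a batch and real responses $Y=(Y_p)_p$, the weighted least-squares estimate is the element of $\cL$ defined by
\[
\LS[Y](x)=\phi(x)^\top G^{-1}\sum_p\frac{\phi(y_p)Y_p}{f(y_p)^2}.
\]

\textsc{Solve} has two modes, which differ in the set $\cA(s)$ of allowed actions. In \emph{optimization mode}, $\cA(s)=\cA$. In \emph{evaluation mode} for a given policy $\pi$, $\cA(s)=\{\pi(s)\}$. For $Q\in\R^\cX$, let
\[
V_Q(s)=\max_{a\in\cA(s)}Q(s,a),\qquad TQ=r+\gamma PV_Q .
\]
We set $(Q^\circ,V^\circ,\pi^\circ)=(Q^\star,V^\star,\pi^\star)$ in the first mode, and $(Q^\circ,V^\circ,\pi^\circ)=(Q^\pi,V^\pi,\pi)$ in the second. In both, $Q^\circ\in\cL$ is the fixed point of $T$.

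The other inputs are an integer $m\ge\log_2H$ and a confidence level $\delta$. They determine
\[
u=H2^{-m},\qquad L=\log(13d^2/\delta),\qquad N=C_04^md(d+HL),\qquad J=\lceil8H\rceil .
\]
We take $C_0=10^8$ and make no attempt to optimize constants.

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
Draw a \emph{pilot} batch with weight $1$ and size $N$. For $v\in\R^\cS$, let $\widehat Pv=\LS[(v(s'_p))_p]$ on this batch\;
$\bar Q\gets0$\;
\For{stage $i=1,\dots,m$}{
 $Q_0\gets\bar Q$, \quad $v\gets V_{Q_0}$, \quad $f\gets\big(2(\widehat Pv^2-(\widehat Pv)^2)_++4H\big)^{1/2}$\;
 Draw a fresh batch with weight $f$ and size $n_i=(m-i+1)2^{i-m}N$\;
 $\hat q\gets\LS[(R_p+\gamma v(s'_p))_p]$ on this fresh batch\;
 $Q_{j+1}\gets\hat q+\gamma\widehat P(V_{Q_j}-v)$ for $j=0,\dots,J-1$\;
 $\bar Q\gets\frac1J\sum_{j=0}^{J-1}Q_j$\;
}
$\check Q\gets\max_{0\le j\le J}\big(Q_j-2\gamma^j\ninf{Q_J-Q_0}\big)$, pointwise, with the iterates of stage $m$\;
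\Return $\bar Q$, these iterates $(Q_j)_{0\le j\le J}$, and a policy $\hat\pi$ greedy for $\check Q$\;
\caption{\textsc{Solve}$(\text{mode},m,\delta)$}
\end{algorithm}
\medskip

The operator $\widehat P$ is signed, and we never need the iteration to converge. The average $\bar Q$ is an approximate supersolution of the Bellman equation, which keeps the next stage's weights small. The maximum $\check Q$ is an approximate subsolution, which makes its greedy policy good.

We call $\eta$ \emph{admissible} if $\eta\ge u$ and, in optimization mode, if also
\begin{equation}\label{eq:adm}
N\ge\frac{C_0\,d\,\ell H^2}{\eta\,(\Delta(\cM)+\eta/H)} .
\end{equation}
Every large enough $\eta$ is admissible. Note that $\eta$ is not an input of the procedure.

\begin{prop}\label{prop:solve}
\textsc{Solve} makes at most $6N$ queries. Let $\eta$ be admissible, and let $D=\max\big(u,\max_j\ninf{Q_j-Q^\circ}\big)$, where the $Q_j$ are the returned iterates. With probability at least $1-\delta$, the following all hold:
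\begin{itemize}
\item[(a)] $\ninf{\bar Q-Q^\circ}\le\eta$ and $D\le4\eta$;
\item[(b)] $Q^\circ-Q_J\le D/8$ pointwise;
\item[(c)] in optimization mode, $\hat\pi$ is $\eta$-optimal.
\end{itemize}
\end{prop}

Statement (b) does not involve the gap, and neither does (a) in evaluation mode. These two facts allow us to stop without knowing $\Delta(\cM)$.

\subsection{Stopping and decision rules}

Round $k$ uses $m_k=\lceil\log_2H\rceil+k$ and $\delta_k=\delta/(24k^2)$. We write $u_k,L_k,N_k$ for the resulting values of $u,L,N$. The test compares a discrepancy $Z$ with an empirical gap $\widehat\Delta$, which may be negative.

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\For{round $k=1,2,\dots$}{
 Obtain $(Q_j)_j$ and $\hat\pi$ from \textsc{Solve}$(\text{optimization},m_k,\delta_k)$\;
 Let $\widehat Q$ be the output $\bar Q$ of \textsc{Solve}$(\text{evaluation of }\hat\pi,m_k,\delta_k)$\;
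 $Z\gets u_k+\max_j\ninf{Q_j-\widehat Q}$\;
 $\widehat\Delta\gets\min_{s,\,a\ne\hat\pi(s)}\big(\widehat Q(s,\hat\pi(s))-\widehat Q(s,a)\big)$\;
 \lIf{$4Z\le\widehat\Delta+\varepsilon$}{\Return $\hat\pi$}
}
\caption{The WGSS algorithm}
\end{algorithm}

\subsection{Performance analysis}

\begin{thm}\label{thm:correct}
On every linear MDP, the probability that WGSS stops with a policy that is not $\varepsilon$-optimal is at most $\delta$.
\end{thm}

\begin{proof}
Apply Proposition \ref{prop:solve} to both calls of each round. For the second call, condition on $\hat\pi$ and take $\eta=u_k$. With probability at least $1-\sum_k2\delta_k\ge1-\delta$, every round satisfies
\[
Q^\star-Q_J\le D/8\qquad\text{and}\qquad\ninf{\widehat Q-Q^{\hat\pi}}\le u_k,
\]
where $Q_j$ and $D$ refer to the first call. On this event, consider a round in which the test passes, and let $\Gamma=\ninf{Q^\star-Q^{\hat\pi}}$. Since $\ninf{Q_j-Q^{\hat\pi}}\le Z$ for all $j$, we have $D\le Z+\Gamma$. Since $Q^\star\ge Q^{\hat\pi}$, we also have $\Gamma\le D/8+Z$. Hence $\Gamma\le9Z/7\le2Z$.

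Let $g=\max_s(V^\star-V^{\hat\pi})(s)$, attained at $s$, and suppose $g>0$. Then $a=\pi^\star(s)$ differs from $\hat\pi(s)$, for otherwise $g\le\gamma g$. Therefore
\[
g=(Q^\star-Q^{\hat\pi})(s,a)+Q^{\hat\pi}(s,a)-Q^{\hat\pi}(s,\hat\pi(s))\le\Gamma+2u_k-\widehat\Delta\le4Z-\widehat\Delta\le\varepsilon .\qedhere
\]
\end{proof}

The next theorem is our main result. It replaces the bound \eqref{eq:gss}.

\begin{thm}\label{thm:main}
There is a universal constant $C$ such that, for all $\varepsilon\in[0,1]$, all $\delta\in(0,1)$ and every linear MDP with $\Delta(\cM)+\varepsilon>0$, WGSS satisfies
\[
\E_\cM[\tau]\le C\left(U(\Delta(\cM),\varepsilon,\delta)+\frac{dH^3}{(\Delta(\cM)+\varepsilon)^2}\log\log_2\frac{32}{\Delta(\cM)+\varepsilon}\right).
\]
\end{thm}

With Theorem \ref{thm:correct}, this shows that WGSS is $(\varepsilon,\delta)$-PAC on these MDPs. The iterated logarithm comes from the union bound over rounds. It disappears if a lower bound on the gap is supplied, even the trivial bound $\Delta=0$.

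\begin{thm}\label{thm:known}
Let $\Delta,\varepsilon\in[0,1]$ with $\Delta+\varepsilon>0$. For every $\phi$, one call to \textsc{Solve} with a suitable $m$ is $(\varepsilon,\delta)$-PAC on $\mathbb M_\Delta(\phi)$ and makes at most $C\,U(\Delta,\varepsilon,\delta)$ queries, with $C$ universal. In the range of Theorem \ref{thm:lower}, the minimax sample complexity is therefore $\Theta(U(\Delta,\varepsilon,\delta))$.
\end{thm}

Optimality here refers to the worst feature map and the worst MDP with the given $d$, $A$, $\gamma$ and gap. We do not claim optimality on every instance, or that the iterated logarithm in Theorem \ref{thm:main} is necessary. Episodic MDPs and accuracies $\varepsilon>1$ are not treated.

\appendix

\section{Sample Complexity Lower Bounds}\label{app:lower}

\subsection{An identification lemma}

For $k\ge5$, let $W$ be a maximal subset of the unit sphere of $\R^k$ whose pairwise distances exceed $1/2$. Distinct points of $W$ have inner product at most $7/8$, and a volume argument gives $|W|\le5^k$. By maximality, the caps $\{y:w^\top y\ge7/8\}$, $w\in W$, cover the sphere. Each cap has normalized measure at most $e^{-k(7/8)^2/2}$ \cite[Lemma 2.2]{ball}, so $|W|\ge e^{k/3}$. The covering property also shows that every nonzero linear form takes both signs on $W$. Thus $W$ lies in no affine hyperplane.

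\begin{lemma}\label{lem:coin}
Let $b\ge1$, $0<\alpha\le1/4$, and let $\zeta=(\zeta_1,\dots,\zeta_b)\in W^b$ be unknown. At each step, a learner chooses $(i,w)\in[b]\times W$ and tosses a coin that shows heads with probability $\frac12+\alpha w^\top\zeta_i$. Suppose that, for every $\zeta$, it stops and outputs $\zeta$ with probability at least $3/4$. Then its number of tosses $\tau'$ satisfies $\max_\zeta\E_\zeta[\tau']\ge bk^2/(48\alpha)^2$.
\end{lemma}

\begin{proof}
Let $n=4\max_\zeta\E_\zeta[\tau']$. It is positive, and we may assume that it is finite. The events $E_\zeta=\{\tau'\le n,\text{ the output is }\zeta\}$ are disjoint, and $\PP_\zeta(E_\zeta)\ge1/2$ by Markov's inequality.

Code the $t$-th toss as $Y_t=\pm1$. On the product of $b$ unit balls, the function $l_t(y)=-\log(\frac12+Y_t\alpha w_t^\top y_{i_t})$ is convex, and its gradient has norm at most $4\alpha$. Run projected online gradient descent \cite{zinkevich} on these functions, starting at $0$ with step $h=\sqrt b/(4\alpha\sqrt n)$. Its iterate $y^{(t)}$ depends only on the first $t-1$ steps. On $\{\tau'\le n\}$, the standard regret bound gives, for every $\zeta$,
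\[
\sum_{t\le\tau'}\big(l_t(y^{(t)})-l_t(\zeta)\big)\le\frac{\|\zeta\|^2}{2h}+\frac{hn(4\alpha)^2}2=4\alpha\sqrt{bn}.
\]
Let $\bar\PP$ be the law of the interaction when toss $t$ uses $y^{(t)}$ in place of $\zeta$. The left side above is the log-likelihood ratio of $\PP_\zeta$ to $\bar\PP$. So $1/2\le e^{4\alpha\sqrt{bn}}\,\bar\PP(E_\zeta)$. Summing over $\zeta$ gives $4\alpha\sqrt{bn}\ge bk/3-\log2\ge bk/6$, which is the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Set $\beta=\Delta+\varepsilon$ and $\alpha=128\beta/H\le1/4$. We construct one family of MDPs for each term of \eqref{eq:U}, with a common feature map within each family. The family for the largest term then proves the theorem.

In all three families, rewards are deterministic. Each state has some \emph{live} actions, with reward $1/2$ unless we state that it is $1$. Its other actions are \emph{idle}: they give reward $0$ and lead to a state $\bot$. The state $\bot$ has one live action, a self-loop. Another state $\top$ has one live action, a self-loop with reward $1$. Hence $V^\star(\bot)=H/2$ and $V^\star(\top)=H$.

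Policies that use only live actions have value at least $H/2$, whereas idle actions have $Q^\star=(H-1)/2$. So an idle action has gap at least $1/2\ge\Delta$, and it is worse than every live action at the same state.

If a construction uses fewer than $d$ coordinates, we add unreachable states. Each has a live self-loop whose feature is a new unit coordinate vector. This preserves \eqref{eq:norm}.

\paragraph{The term $U_1$.}
This is a variant of the tabular instance in \cite{azar}. Let $b=\lfloor(d-5)/2\rfloor$, $\zeta\in\{\pm1\}^b$ and $\zeta_0=0$. For $0\le i\le b$, the state $y_i$ has one live action, with reward $1$. It leads to $\bot$ with probability $(1+\alpha\zeta_i)/H$, and stays at $y_i$ otherwise. For $1\le i\le b$, the state $s_i$ has two live actions, which lead to $y_i$ and to $y_0$. We use one-hot features, with one coordinate shared by all idle actions and one shared by all actions from the $s_i$ to $y_0$. This takes $2b+5\le d$ coordinates and satisfies \eqref{eq:norm}.

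We have
\[
V^\star(y_i)=\frac H2+\frac{H/2}{1+\gamma(1+\alpha\zeta_i)} .
\]
So the values of the two live actions at $s_i$ differ by at least $\gamma^2\alpha H/9\ge2\beta$, and $\zeta_i$ determines which is better. The gap of the MDP is thus at least $\Delta$, and an $\varepsilon$-optimal policy reveals $\zeta$. A PAC algorithm therefore yields an estimate $\hat\zeta$ with $\PP_\zeta(\hat\zeta=\zeta)\ge1-\delta$.

Let $\zeta^i$ be $\zeta$ with its $i$-th sign flipped, and let $p_i=\PP_\zeta(\hat\zeta=\zeta^i)$, so that $\sum_ip_i\le\delta$. Let $\tau_i$ count the queries to the live action at $y_i$. The models $\zeta$ and $\zeta^i$ differ only there. By the inequality $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$, their divergence per query is at most $15\alpha^2/H$. The change-of-measure inequality \cite[Lemma 1]{kaufmann} gives
\[
\frac{15\alpha^2}H\,\E_{\zeta^i}[\tau_i]\ge\mathrm{kl}\big(\PP_{\zeta^i}(\hat\zeta=\zeta^i),p_i\big)\ge\frac34\log\frac1{p_i}-\log2 .
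\]
By convexity, the right sides sum over $i$ to at least $b(\frac34\log(b/\delta)-\log2)\ge\frac b4\log(b/\delta)$. Now average over $\zeta$. Since $\zeta\mapsto\zeta^i$ is a bijection,
\[
\max_\zeta\E_\zeta[\tau]\ge\frac{Hb\log(b/\delta)}{60\alpha^2}=\Omega(U_1).
\]

\paragraph{The term $U_2$.}
Let $k=d-5$, $b=1$ and $\zeta\in W$. For each $w\in W$, a state $s_w$ has two live actions, both leading to $\{\top,\bot\}$. The first reaches $\top$ with probability $\frac12+\alpha w^\top\zeta$, and the second with probability $\frac12+\frac{15}{16}\alpha$. The first is better exactly when $w=\zeta$. In all cases their values differ by at least $\gamma\alpha H/32\ge2\beta$. So the gap is at least $\Delta$, and an $\varepsilon$-optimal policy reveals $\zeta$. Every query can be simulated with at most one toss. Lemma \ref{lem:coin} gives $\max_\zeta\E_\zeta[\tau]\ge k^2/(48\alpha)^2=\Omega(U_2)$.

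\paragraph{The term $U_3$.}
Let $k=\min(\lfloor\log_5A\rfloor,d-4)$. If $k\le4$, then $\ell\le9$ and $U_3\le9U_1$, so the first family suffices. Otherwise, let
\[
b=\Big\lfloor\frac{d-3}{k+1}\Big\rfloor,\qquad q=\frac{\Delta+\varepsilon/H}{\beta}\in[1/H,1],\qquad\zeta\in W^b .
\]
Then $k\ge\ell/2$ and $bk\ge d/4$. For $i\in[b]$, the state $s_i$ has one live action for each $w\in W$, which is possible because $|W|\le5^k\le A$. Action $w$ stays at $s_i$ with probability $1-q$. It moves to $\top$ with probability $q(\frac12+\alpha w^\top\zeta_i)$, and to $\bot$ otherwise.

The optimal action at $s_i$ is $\zeta_i$. Every other live action has gap at least $\gamma q\alpha H/16\ge4q\beta\ge\Delta$. If a policy takes such an action, its loss $g$ at $s_i$ satisfies $g\ge4q\beta+\gamma(1-q)g$. Since $1-\gamma(1-q)\le2q$, we get $g\ge2\beta>\varepsilon$. Applied to a policy with only live actions, this shows $V^\star(s_i)\ge H/2+2\beta$, so an idle action at $s_i$ also loses more than $\varepsilon$. Hence an $\varepsilon$-optimal policy reveals $\zeta$.

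To simulate a query at $(s_i,w)$, first decide by private randomness whether the state is left, and toss a coin only if it is. Then $\E_\zeta[\tau']\le q\,\E_\zeta[\tau]$, and Lemma \ref{lem:coin} gives
\[
\max_\zeta\E_\zeta[\tau]\ge\frac{bk^2}{q(48\alpha)^2}=\Omega(U_3).
\]

\paragraph{Features for the last two families.}
Put $q=1$ in the second family. If the terms $\alpha w^\top\zeta_i$ are removed, the pairs fall into $d_1$ types, each with a common reward and transition law. Here $d_1=5$ in the second family and $d_1=b+3$ in the third, so $d_1+bk\le d$ in both.

Give a pair of type $j$ the feature $(e_j,\tilde w)/\sqrt2\in\R^{d_1}\times(\R^k)^b$. Here $\tilde w$ is $w$ placed in block $i$ if the transition involves $w^\top\zeta_i$, and is $0$ otherwise. These features span the space, because $W$ lies in no affine hyperplane. Coordinate $j$ of $(\theta,\mu)$ is $\sqrt2$ times the reward and law of type $j$. On block $i$, we set $\theta=0$ and $\mu(\top)=-\mu(\bot)=\sqrt2q\alpha\zeta_i$, with $\mu=0$ at other states. This represents the MDP. Both $\|\theta\|^2$ and $\|\sum_s|\mu(s)|\|^2$ are at most $2d_1+b/2\le d_1+bk$, so \eqref{eq:norm} holds. \qed

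\section{Sampling Rule}

\begin{proof}[Proof of Proposition \ref{prop:dom}]
Let $\omega$ be G-optimal for $\phi$. Put $\Lambda=\sum_y\omega_y\phi(y)\phi(y)^\top$ and $\nu=\sum_y\omega_yP(y,\cdot)$. By Cauchy--Schwarz, $|\phi(x)^\top\Lambda^{-1}\phi(y)|\le d$. Hence
\[
P(x,s')=\phi(x)^\top\Lambda^{-1}\Lambda\mu(s')=\sum_y\omega_y\,\phi(x)^\top\Lambda^{-1}\phi(y)\,P(y,s')\le d\,\nu(s').\qedhere
\]
\end{proof}

We also record the form of the regression error. Suppose that the responses of a batch have means $\E[Y_p]=h(y_p)$ for some $h\in\cL$. Then
\begin{equation}\label{eq:err}
\LS[Y](x)-h(x)=f(x)\sqrt{d/n}\;w(x)^\top z,\qquad z=\sum_pG^{-1/2}\psi(y_p)\frac{Y_p-\E[Y_p]}{f(y_p)},
\end{equation}
where $w(x)=\sqrt{n/d}\,G^{-1/2}\psi(x)$. By \eqref{eq:lev}, $\|w(x)\|\le1$. For every $w\in\R^d$,
\begin{equation}\label{eq:iso}
\sum_p\big(w^\top G^{-1/2}\psi(y_p)\big)^2=\|w\|^2 .
\end{equation}
Finally, we fix a $1/2$-net $\mathcal W$ of the unit sphere of $\R^d$ with at most $5^d$ points. It satisfies $\|z\|\le2\max_{w\in\mathcal W}w^\top z$.

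\section{Least-Squares Estimation}

Throughout this appendix we fix one call to \textsc{Solve}, in either mode.

\subsection{The pilot batch}

\begin{lemma}\label{lem:pilot}
With probability at least $1-e^{-L}$, the following hold for all $Q\in\cL$.
\begin{itemize}
\item[(i)] If $\ninf{Q-Q^\circ}\le2H$, then $\ninf{(\widehat P-P)(V_Q-V^\circ)}\le\max(u,\ninf{Q-Q^\circ})/(64H)$.
\item[(ii)] If $\ninf{Q-Q^\circ}\le H$ and $v=V_Q$, then $\ninf{\widehat Pv^2-(\widehat Pv)^2-\Var(v)}\le H$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{One function.} Fix $g\in\R^\cS$ and use \eqref{eq:err} with $f=1$ and $Y_p=g(s'_p)$. By Hoeffding's lemma and \eqref{eq:iso}, $w^\top z$ is sub-Gaussian with variance proxy $\ninf g^2$ for each unit vector $w$. A union bound over $\mathcal W$ shows that, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:single}
\ninf{(\widehat P-P)g}\le4\ninf g\sqrt{d(d+t)/N}.
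\end{equation}

\emph{Chaining.} Let $\mathcal B$ be the ball of radius $\rho$ around $Q^\circ$ in the $d$-dimensional normed space $(\cL,\ninf\cdot)$. Let $Q\mapsto g_Q\in\R^\cS$ be a deterministic map on $\mathcal B$ that is $\kappa$-Lipschitz for the sup norms, with $\ninf{g_{Q^\circ}}\le\kappa\rho$.

Put $\mathcal N_0=\{Q^\circ\}$. For $k\ge1$, let $\mathcal N_k\subset\mathcal B$ be a $2^{-k}\rho$-net with at most $(1+2^{k+1})^d\le e^{2kd}$ points. Give each $Q\in\mathcal N_k$ a parent $Q'\in\mathcal N_{k-1}$ within distance $2^{1-k}\rho$. Apply \eqref{eq:single}, with $t+1+3kd$ in place of $t$, to $g_{Q^\circ}$ for $k=0$ and to all increments $g_Q-g_{Q'}$ for $k\ge1$. The total failure probability is at most $e^{-t-1}\sum_{k\ge0}e^{-kd}\le e^{-t}$. Summing along chains and using continuity, we obtain
\begin{equation}\label{eq:chain}
\sup_{Q\in\mathcal B}\ninf{(\widehat P-P)g_Q}\le4\kappa\rho\sqrt{\frac{d(d+t)}N}\sum_{k\ge0}2^{1-k}\sqrt{2+3k}\le36\,\kappa\rho\sqrt{\frac{d(d+t)}N}.
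\end{equation}

\emph{Conclusion.} We use \eqref{eq:chain} $m+3$ times, with $t=L+\log(m+3)\le L+2m$. Since $2^m\ge\max(H,m)$, the quantity $4^m(d+HL)$ is at least $H^2(d+L)$ and at least $H^2m$. Thus $d(d+t)/N\le3/(C_0H^2)$, and the bound in \eqref{eq:chain} is at most $\kappa\rho/(128H)$.

For (i), take $g_Q=V_Q-V^\circ$, $\kappa=1$ and the radii $\rho=2^{1-j}H$, $0\le j\le m$. Each $Q$ in (i) lies in one of these balls with $\rho\le2\max(u,\ninf{Q-Q^\circ})$.

For (ii), take $\rho=H$, so that $\ninf{V_Q}\le2H$. Use $g_Q=V_Q$ with $\kappa=1$, and $g_Q=V_Q^2$ with $\kappa=4H$. The two errors are at most $1/128$ and $H/32$. The error in the variance is then at most $H/32+(4H+1)/128\le H$.
\end{proof}

\subsection{Errors along trajectories}

A \emph{plan} $\sigma$ consists of an arbitrary initial pair $x_0\in\cX$ and, for each $t\ge1$, a map selecting $a_t\in\cA(s_t)$ as a function of $s_t$. It generates a trajectory $x_t=(s_t,a_t)$ in the true MDP. For $h\in\R^\cX$, define
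\[
\tot h=\sum_{t\ge0}\gamma^t\E_\sigma[h(x_t)].
\]
The expectation is over the trajectory only, so $h$ and $\sigma$ may depend on the data. Define also
\[
\Reg(\sigma)=\sum_{t\ge1}\gamma^t\E_\sigma[V^\circ(s_t)-Q^\circ(x_t)],\qquad K(\sigma)=\sum_{t\ge1}\gamma^t\PP_\sigma(a_t\ne\pi^\circ(s_t)).
\]
Both are zero in evaluation mode. In both modes,
\begin{equation}\label{eq:K}
K(\sigma)\le H-1\qquad\text{and}\qquad\Delta(\cM)K(\sigma)\le\Reg(\sigma).
\end{equation}
We call $Q\in\cL$ \emph{tame} if $\ninf{Q-Q^\circ}\le H$ and $\tot{(TQ-Q)_+}\le H$ for every plan $\sigma$. The function $0$ is tame.

\begin{lemma}\label{lem:tv}
If $Q$ is tame, then $\tot{\Var(V_Q)}\le27H^2$ for every plan $\sigma$.
\end{lemma}

\begin{proof}
Let $v=V_Q$, $h=(TQ-Q)_+$ and $\bar v=2H-v$. Then $0\le\bar v\le3H$. For $t\ge1$,
\[
v(s_t)\ge Q(x_t)\ge\gamma Pv(x_t)-h(x_t)\ge Pv(x_t)-2-h(x_t).
\]
Hence $\bar v(s_t)^2-(P\bar v(x_t))^2\le6H(2+h(x_t))$. We have $\Var(v)=\Var(\bar v)$ and $\E_\sigma[P\bar v^2(x_t)]=\E_\sigma[\bar v(s_{t+1})^2]$. Dropping the term $-(P\bar v(x_0))^2$, we get
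\[
\tot{\Var(v)}\le\sum_{t\ge1}(\gamma^{t-1}-\gamma^t)\E_\sigma[\bar v(s_t)^2]+\sum_{t\ge1}\gamma^t\E_\sigma\big[\bar v(s_t)^2-(P\bar v(x_t))^2\big]\le9H^2+6H\cdot3H.\qedhere
\]
\end{proof}

The next lemma is the main step. In its bound, $d^2$ and $H^3$ do not multiply each other.

\begin{lemma}\label{lem:noise}
Condition on the data collected before stage $i$. Suppose that the conclusions of Lemma \ref{lem:pilot} hold and that the stage starts from a tame $Q_0$. Let $e=\hat q-TQ_0$, and let $L'\ge1$ satisfy $n_i\ge dH(d+L')$. With probability at least $1-6d^2e^{-L'}$, simultaneously for all plans $\sigma$,
\[
\tot{|e|}\le136\,H\sqrt{\frac{d\,\big(d+HL'+\ell K(\sigma)\big)}{n_i}} .
\]
\end{lemma}

\begin{proof}
\emph{Weights.} Lemma \ref{lem:pilot}(ii) gives $2\Var(v)+2H\le f^2\le2\Var(v)+6H$. By Lemma \ref{lem:tv}, $\tot{f^2}\le64H^2$ for all $\sigma$. The responses $Y_p=R_p+\gamma v(s'_p)$ are independent, with means $TQ_0(y_p)$ and variances at most $f(y_p)^2$. They lie in an interval of length $4H$, and $f\ge2\sqrt H$. So $|Y_p-\E[Y_p]|/f(y_p)\le2\sqrt H$.

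\emph{Concentration.} Write $e$ as in \eqref{eq:err}, and fix $w$ with $\|w\|\le1$. By \eqref{eq:lev} and \eqref{eq:iso}, $w^\top z$ is a sum of independent centered terms with total variance at most $1$. Each term is bounded in absolute value by $2\sqrt{dH/n_i}\le2/\sqrt{d+L'}$. Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\PP\big(|w^\top z|>4\sqrt t\big)\le2e^{-t}\qquad\text{for }0\le t\le2(d+L').
\end{equation}
A union bound over $\mathcal W$, with $t=L'+d\log5$, then gives
\begin{equation}\label{eq:global}
\PP\big(\|z\|^2>144(d+L')\big)\le2e^{-L'}.
\end{equation}

\emph{Bad states are rarely reached.} Let $B$ be the random set of states $s$ such that, for some $a\in\cA$,
\[
(w(s,a)^\top z)^2>144\big(L'+\ell\,\one\{a\ne\pi^\circ(s)\}\big).
\]
Fix $s$. By \eqref{eq:bern}, the action $\pi^\circ(s)$ satisfies this inequality with probability at most $2e^{-L'}$. The probability that some other action does is also at most $2e^{-L'}$. If $\ell=\log A$, this follows from \eqref{eq:bern} with $t=L'+\ell$ and a union bound. If $\ell=d$, it follows from \eqref{eq:global}. Thus $\PP(s\in B)\le4e^{-L'}$.

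The distribution $\nu$ of Proposition \ref{prop:dom} does not depend on the data, so $\E[\nu(B)]\le4e^{-L'}$. By Markov's inequality and \eqref{eq:global}, with probability at least $1-6d^2e^{-L'}$ we have both $\nu(B)\le d^{-2}$ and $\|z\|^2\le144(d+L')$. On this event, $P(x,B)\le1/d$ for every $x\in\cX$, and for every $(s,a)$,
\[
(w(s,a)^\top z)^2\le144\big(L'+\ell\,\one\{a\ne\pi^\circ(s)\}+d\,\one\{s\in B\}\big).
\]

\emph{Summation.} On the same event, every plan satisfies $\PP_\sigma(s_t\in B)\le1/d$ for all $t\ge1$. Using $\ell\le d$ and $L'\ge1$,
\[
\tot{(w(\cdot)^\top z)^2}\le144\big(HL'+\ell(1+K(\sigma))+d+H\big)\le288\big(d+HL'+\ell K(\sigma)\big).
\]
By Cauchy--Schwarz, $\tot{|e|}\le\sqrt{d/n_i}\,\tot{f^2}^{1/2}\tot{(w(\cdot)^\top z)^2}^{1/2}$. The claim follows, since $8\sqrt{288}\le136$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:solve}}

Since $\sum_in_i\le4N$, the number of queries is at most $5N+(m+1)d^2\le6N$. Define
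\[
L^{(i)}=(m-i+1)L,\qquad\eta_i=2^{m-i}\eta,\qquad b_i=\min(H,2\eta_i),\qquad\lambda=\frac{\ell}{d+HL}\le1 .
\]
We work on the event of Lemma \ref{lem:pilot}, and prove by induction that
\begin{equation}\label{eq:inv}
\text{stage $i$ starts from a tame $Q_0$ with }\ninf{Q_0-Q^\circ}\le b_i .
\end{equation}
This holds for $i=1$, because $2\eta_1\ge2^mu=H$.

We have $n_i\ge C_02^{m+i}d(d+HL^{(i)})\ge dH(d+L^{(i)})$. So whenever \eqref{eq:inv} holds, Lemma \ref{lem:noise} applies to stage $i$ with $L'=L^{(i)}$, and we restrict further to its event. The total probability discarded is at most $e^{-L}+6d^2\sum_{j\ge1}e^{-jL}\le13d^2e^{-L}=\delta$.

Now fix a stage satisfying \eqref{eq:inv}, and write $b=b_i$. Note that $u\le b\le H$.

\paragraph{Step 1: the regression error.}
Lemma \ref{lem:noise} gives, for all $\sigma$,
\begin{equation}\label{eq:e1}
\tot{|e|}\le\frac1{16}\sqrt{2^{m-i}u^2\big(1+\lambda K(\sigma)\big)}\le\frac H{16},
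\end{equation}
where the last inequality uses $1+\lambda K(\sigma)\le H\le2^m$.

Condition \eqref{eq:adm} is equivalent to $\lambda u^2\le\eta(\Delta(\cM)+\eta/H)$. With \eqref{eq:K}, it yields $\lambda u^2K(\sigma)\le\eta(\Reg(\sigma)+\eta)$. This last inequality also holds in evaluation mode, where $K(\sigma)=0$. The expression under the root in \eqref{eq:e1} is therefore at most $\eta_i(2\eta+\Reg(\sigma))\le(2\eta_i+\Reg(\sigma))^2$. Together with the bound $H/16$, this gives
\begin{equation}\label{eq:e2}
\tot{|e|}\le\frac{b+\Reg(\sigma)}{16}\qquad\text{for all }\sigma .
\end{equation}

\paragraph{Step 2: the iterates.}
The update can be written as
\begin{equation}\label{eq:rec}
Q_{j+1}=TQ_j+e+\xi_j,\qquad\xi_j=\gamma(\widehat P-P)(V_{Q_j}-V_{Q_0}).
\end{equation}
Fix $x$ and $1\le j\le J$. Let $\sigma$ start at $x$, act greedily for $Q_{j-t}$ among the allowed actions at times $1\le t\le j$, and follow $\pi^\circ$ afterwards. Unrolling \eqref{eq:rec} gives
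\begin{equation}\label{eq:unroll}
(Q_j-Q^\circ)(x)=\sum_{t<j}\gamma^t\E_\sigma[(e+\xi_{j-1-t})(x_t)]+\gamma^j\E_\sigma[(Q_0-Q^\circ)(x_j)]-\Reg(\sigma).
\end{equation}
For the plan that starts at $x$ and follows $\pi^\circ$ at all times $t\ge1$, the same relation holds with $\ge$ in place of equality, and $\Reg(\sigma)=0$.

We claim that, for $0\le j\le J$,
\begin{equation}\label{eq:iter}
\ninf{Q_j-Q^\circ}\le\frac b8+\gamma^jb\qquad\text{and}\qquad\ninf{\xi_j}\le\frac b{16H}.
\end{equation}
The first bound at index $j$ implies the second, by Lemma \ref{lem:pilot}(i) applied to $Q_j$ and $Q_0$. Indeed, both lie in $\cL$, within distance $2b\le2H$ of $Q^\circ$. The first bound holds at $j=0$. At $j\ge1$, it follows from the two versions of \eqref{eq:unroll}, from \eqref{eq:e2}, and from the bounds on $\xi_0,\dots,\xi_{j-1}$. This proves the claim. In particular, $\rho:=\ninf{Q_J-Q_0}\le3b$.

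\paragraph{Step 3: the average.}
Since $J\ge8H$, \eqref{eq:iter} gives $\ninf{\bar Q-Q^\circ}\le b/8+bH/J\le b/4$. The operator $T$ is convex, so \eqref{eq:rec} gives
\[
T\bar Q\le\frac1J\sum_{j<J}(Q_{j+1}-e-\xi_j)\le\bar Q+\frac{3b}J+|e|+\frac b{16H}.
\]
By \eqref{eq:e1}, $\tot{(T\bar Q-\bar Q)_+}\le3b/8+H/16+b/16\le H$ for all $\sigma$. Thus $\bar Q$ is tame. As $b_i/4\le b_{i+1}$, this completes the induction \eqref{eq:inv}.

From now on $i=m$, so $b\le2\eta$. Statement (a) follows from $\ninf{\bar Q-Q^\circ}\le b/4$ and $D\le2b$.

\paragraph{Step 4: the one-sided bound.}
Let $\sigma$ start at any pair and then follow $\pi^\circ$. Then $K(\sigma)=0$, and \eqref{eq:e1} gives $\tot{|e|}\le u/16$. Lemma \ref{lem:pilot}(i) gives $\ninf{\xi_j}\le D/(32H)$ for all $j$. Since $\gamma^J\le e^{-8}$ and $u\le D$, the inequality version of \eqref{eq:unroll} yields
\[
Q^\circ-Q_J\le u/16+D/32+e^{-8}D\le D/8 .
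\]
This is (b).

\paragraph{Step 5: the policy.}
We are now in optimization mode. Since $Q_0-2\rho\le Q_J-\rho\le Q_J-2\rho\gamma^J$, the maximum defining $\check Q$ can be restricted to $j\ge1$. For such $j$, \eqref{eq:rec} gives
\[
Q_j-2\rho\gamma^j=r+e+\xi_{j-1}+\gamma P\big(V_{Q_{j-1}}-2\rho\gamma^{j-1}\big).
\]
Hence $\check Q\le r+|e|+b/(16H)+\gamma PV_{\check Q}$.

Fix $s$, and let $g=V^\star(s)-V^{\hat\pi}(s)$. Let $\sigma$ start at $x=(s,\hat\pi(s))$ and follow $\hat\pi$. Then $\Reg(\sigma)=Q^\star(x)-Q^{\hat\pi}(x)\le g$. Since $\hat\pi$ is greedy for $\check Q$, we can iterate the bound on $\check Q$ along $\sigma$. With \eqref{eq:e2}, this gives
\[
V_{\check Q}(s)\le V^{\hat\pi}(s)+\frac{b+g}{16}+\frac b{16}.
\]
On the other hand, \eqref{eq:iter} gives $\check Q\ge Q_J-6b\gamma^J\ge Q^\star-b/8-7e^{-8}b\ge Q^\star-b/4$. Combining the two bounds, $\frac{15}{16}g\le\frac38b\le\frac34\eta$. Thus $g\le\eta$, which is (c). \qed

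\section{Sample Complexity Analysis}

\subsection{Proof of Theorem \ref{thm:main}}

Write $\Delta=\Delta(\cM)$ and $\eta=(\Delta+\varepsilon)/32\le1/16$. Let $k^\star$ be the first round in which $\eta$ is admissible in optimization mode. It remains admissible in all later rounds. Since $2^{-k-1}<u_k\le2^{-k}$, we have $k^\star\ge2$.

\paragraph{The test passes with high probability from round $k^\star$ on.}
Let $k\ge k^\star$. Given the earlier rounds, with probability at least $1-2\delta_k\ge11/12$, the conclusions of Proposition \ref{prop:solve} hold with $\eta$ for the first call and with $u_k$ for the second. On this event $\hat\pi$ is $\eta$-optimal, so
\[
Z\le u_k+D+\ninf{Q^\star-Q^{\hat\pi}}+u_k\le7\eta .
\]
If $\hat\pi=\pi^\star$, then $\widehat\Delta\ge\Delta-2u_k$. Otherwise, an $\eta$-optimal policy differs from $\pi^\star$, which forces $\Delta\le\eta$. In that case
\[
\widehat\Delta\ge\min_s\big(V^{\hat\pi}(s)-V^\star(s)\big)-2u_k\ge-3\eta .
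\]
In both cases $\widehat\Delta\ge\Delta-4\eta$. Hence $\widehat\Delta+\varepsilon\ge28\eta\ge4Z$, and the algorithm stops.

\paragraph{Expected cost.}
Round $k$ makes at most $12N_k$ queries, and round $k^\star+j$ is reached with probability at most $12^{-j}$. Since $L_k=\log(312d^2k^2/\delta)$, we have $L_k\le L_{k+1}\le\frac54L_k$, and so $4N_k\le N_{k+1}\le5N_k$. Therefore
\[
\E[\tau]\le12N_{k^\star}\Big(\sum_{j\ge0}4^{-j}+\sum_{j\ge1}(5/12)^j\Big)\le28N_{k^\star}\le140N_{k^\star-1}.
\]
In round $k=k^\star-1$, one of the two admissibility conditions fails.

If $u_k>\eta$, then $k<\log_2(1/\eta)$, and
\[
N_k=\frac{C_0dH^2(d+HL_k)}{u_k^2}\le\frac{C_0dH^2}{\eta^2}\Big(d+H\log\frac{312d^2}\delta+2H\log\log_2\frac1\eta\Big).
\]
This is of order $U_1+U_2$ plus the iterated-logarithm term of the theorem.

If \eqref{eq:adm} fails, then $\Delta+\eta/H\ge(\Delta+\varepsilon/H)/32$ gives $N_k\le2^{10}C_0U_3$. \qed

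\subsection{Proof of Theorem \ref{thm:known}}

Let $\eta=(\Delta+\varepsilon)/3<1$. Let $m$ be the smallest integer for which $u\le\eta$ and \eqref{eq:adm} holds with $\Delta$ in place of $\Delta(\cM)$. Then $m\ge\log_2H$, and $\eta$ is admissible for every $\cM\in\mathbb M_\Delta(\phi)$. By minimality of $m$,
\[
N\le4C_0\max\left(\frac{dH^2(d+HL)}{\eta^2},\ \frac{d\,\ell H^2}{\eta(\Delta+\eta/H)}\right)=O\big(U(\Delta,\varepsilon,\delta)\big).
\]
By Proposition \ref{prop:solve}, \textsc{Solve}$(\text{optimization},m,\delta)$ makes at most $6N$ queries and returns an $\eta$-optimal policy with probability at least $1-\delta$. If $\eta\le\varepsilon$, this policy is $\varepsilon$-optimal. Otherwise $\eta<\Delta$, and the only $\eta$-optimal policy is $\pi^\star$. The matching lower bound is Theorem \ref{thm:lower}. \qed

\end{document}
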